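# On the Sequential Optimality of Recommendation Sets without Repeated Items

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender that displays $k$ items and observes a choice is recommending and eliciting at once. Viappiani and Boutilier proved that the two tasks agree for one round: an optimal recommendation set is a myopically optimal choice query. We ask whether they agree over a whole dialogue, for linear utilities over $n$ items with $d$ attributes. The answer turns on whether items may be displayed again.

Take a Gaussian prior, noiseless responses and a large random catalogue, and count the rounds needed to obtain a fraction $q$ of the value of perfect information. Every policy needs $\Omega\big(d\ln\frac1{1-q^2}\big)$ rounds. We prove that this bound is attained, up to a constant factor, by always displaying an optimal recommendation set *among the items not yet displayed*. Displaying the unrestricted optimal set instead takes $n^{q^2+o(1)}$ rounds, as does scanning a fixed list. The corresponding minimax-regret strategies fail in a similar way.

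Without repeated items, $O(d)$ rounds also suffice under logistic noise. With noiseless responses, a number of rounds polynomial in $d$ and $\ln n$ suffices for every bounded prior on any large catalogue that has been slightly perturbed at random.

**Keywords:** preference elicitation, recommendation sets, choice queries, sequential value of information, minimax regret, smoothed analysis.

## 1. Introduction

Interactive recommenders learn about a user mainly from her reactions to what they show. A displayed set therefore has two jobs. It should contain something she likes, and her choice from it should improve later recommendations.

Viappiani and Boutilier [25] showed that one set can do both jobs. With noiseless responses, a set that maximizes the expected utility of the selected item also maximizes the expected value of information (EVOI) of one choice. An analogous statement holds for minimax regret. They concluded that exploration and exploitation need not be traded off. The same criterion now underlies elicitation methods for large catalogues [23] and for preferential Bayesian optimization [1, 15].

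### 1.1. Myopic and Sequential Elicitation

The equivalence in [25] values each query as though it were the last, while the resulting policy is run for many rounds. The proper benchmark is then the optimal sequential policy, which solves a partially observable Markov decision process [4] and is out of computational reach. The regret and query complexity of repeated set recommendation are left open in [25, Section 6].

The reason to use a multiattribute model is that the length of the dialogue should depend on the number of attributes $d$, and hardly at all on the number of items $n$. We ask whether optimal recommendation sets deliver this.

### 1.2. Our Contributions

We call a policy *myopic* if it always displays an optimal recommendation set. We call it *fresh* if it always displays an optimal recommendation set among the items not yet displayed. Either may finally recommend any item.

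Our main result, Theorem 11, concerns a Gaussian prior and a random catalogue with $\ln d\ll\ln n\ll d^{1/3}$. For fixed $k$, it determines the number of rounds needed to obtain a fraction $q$ of the value of perfect information.

| Policy | Rounds |
|---|---|
| Optimal sequential policy, even with hypothetical items | $\Theta\big(d\ln\frac1{1-q^2}\big)$ |
| Fresh policy | $\Theta\big(d\ln\frac1{1-q^2}\big)$ |
| Myopic policy | $n^{q^2+o(1)}$ |

This result and its companions have several consequences.

- **The equivalence has a sequential form.** A fresh policy uses no lookahead, randomization or exploration bonus, yet it is within a constant factor of the best dialogue. Greedily constructed sets suffice.
- **Myopic elicitation fails on typical instances.** The one-step optimal policy is superpolynomially slower than the optimum. So is every policy that keeps the user's last choice on display, as critiquing interfaces do, however it selects the other items (Theorem 6). Regret-based strategies need about $n/k$ rounds or more (Proposition 3).
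- **The positive result is robust.** A version holds under logistic noise (Theorem 12). A polynomial bound holds for every bounded prior on any slightly perturbed catalogue (Theorem 15).

Both halves have a simple explanation. A myopic policy keeps displaying a proven item. That item nearly always wins, so the answers say little about the attributes. A fresh policy removes its most promising item in every round, so that item cannot often be far ahead of the next one. The contests stay close, and close contests are informative.

### 1.3. Outline

Section 2 gives the background. Section 3 treats policies that repeat items, first under minimax regret and then in the Bayesian framework. Section 4 analyzes fresh policies and proves the main theorem. Section 5 discusses limitations and open questions, and Section 6 concludes.

## 2. Background

We first define the policies and the catalogue models. We then list the probabilistic tools we use and review related work. The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute unless we say otherwise.

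### 2.1. Bayesian Recommendation and Elicitation

The catalogue is a set $X\subset\mathbb R^d$ of $n$ items. Item $x$ has utility $u_x=w\cdot x$, where $w$ is drawn from a known prior. The *Gaussian prior* is $N(0,I)$.

In round $t$ the system displays a set $S_t$ of $k\ge2$ items, and the user chooses her favourite, with ties broken by index. Responses are noiseless unless stated otherwise. We take policies to be deterministic; our bounds on expected value extend to randomized policies by conditioning on the seed.

Write $\mathbb E_t$ and $\Pr_t$ for the posterior after $t$ rounds, $m_t=\mathbb E_tw$ for its mean, and $\Sigma_t$ for its covariance. The *expected utility of selection* [19, 25] and the value of the best single recommendation are

$$\mathrm{EUS}_t(S)=\mathbb E_t\max_{x\in S}u_x,\qquad \mathrm{EU}^*_t=\max_{x\in X}m_t\cdot x.$$

The value of a policy after $T$ rounds is $V_T=\mathbb E\,\mathrm{EU}^*_T$, which is nondecreasing in $T$. The value of perfect information is $V_\infty=\mathbb E\max_{x\in X}u_x$. The catalogue is held fixed in these expectations. Since the chosen item can itself be recommended,

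$$\mathbb E_t\,\mathrm{EU}^*_{t+1}\ge \mathrm{EUS}_t(S_{t+1}).\tag{1}$$

**Definition 1** *Let $0<\alpha\le1$, $Y\subseteq X$ and $A=\max_{y\in Y}m_t\cdot y$. A $k$-set $S\subseteq Y$ is* $\alpha$-optimal in $Y$ *if every $k$-set $S'\subseteq Y$ satisfies*

$$\mathrm{EUS}_t(S)-A\ge\alpha\big(\mathrm{EUS}_t(S')-A\big).$$

Optimal recommendation sets have $\alpha=1$. The greedy algorithm of [25] starts from an item of mean $A$ and takes $k-1$ greedy steps on a monotone submodular function. By [17] it has $\alpha=1-(1-1/k)^{k-1}\ge1/2$.

**Definition 2** *Let $X_t$ be the set of items not displayed in the first $t$ rounds. A policy is* myopic *if every $S_{t+1}$ is $\alpha$-optimal in $X$, and* fresh *if every $S_{t+1}$ is $\alpha$-optimal in $X_t$. It is* retaining *if each set after the first contains the item chosen in the previous round.*

Direct maximization of EVOI is covered by the myopic case. Replace each answer to an EVOI-optimal query by the best item given that answer. By [25, Lemma 23 and Theorem 25], this yields a set of maximal EUS, and the original answer almost surely identifies the user's favourite in it. If the new set has $k$ items, the two queries carry the same information. If it has fewer, no added item can improve it, so either query achieves $V_\infty$.

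**Observation 1** *If $S$ is $\alpha$-optimal in $Y$, then for all $x\in S$ and $y\in Y$,*

$$\mathbb E_t(u_y-u_x)_+\le\big(\mathrm{EUS}_t(S)-m_t\cdot x\big)/\alpha.$$

**Proof.** EUS is monotone, so

$$m_t\cdot x+\mathbb E_t(u_y-u_x)_+=\mathrm{EUS}_t(\{x,y\})\le A+(\mathrm{EUS}_t(S)-A)/\alpha.$$

Subtract $m_t\cdot x$ and use $A-m_t\cdot x\le(A-m_t\cdot x)/\alpha$. □

### 2.2. Catalogue Models

**Definition 3** *A* $\sigma$-smoothed catalogue*, for $0<\sigma\le1$, has items $x_i=b_i+\sigma G_i/\sqrt d$. The $b_i$ are arbitrary vectors of norm at most one, and the $G_i$ are independent standard Gaussian vectors. A* random catalogue *is the case $b_i=0$, $\sigma=1$. A catalogue is* $\mu$-incoherent *if $|x\cdot y-\mathbf 1[x=y]|\le\mu$ for all $x,y\in X$.*

The catalogue is drawn once and is known to the system. For smoothed catalogues we assume $3\le d\le n\le e^{d/4}$, and "with high probability" means with probability at least $1-C/n$. By standard tail bounds, with high probability all items have norm at most $3$, which we assume from now on. A random catalogue is also, with high probability, $\mu$-incoherent for $\mu=C\sqrt{(\ln n)/d}$.

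We need the following form of the Vapnik–Chervonenkis inequality [22]. Our points are not identically distributed, so Appendix A gives the short proof.

**Lemma 2** *Take $n\ge d\ge3$ independent random points in $\mathbb R^d$. Let $N(P)$ be the number of points in a region $P$, and $\nu(P)$ its expectation. With probability at least $1-1/n$, every intersection $P$ of at most four halfspaces satisfies*

$$N(P)\le C(\nu(P)+d\ln n),\qquad \nu(P)\le C(N(P)+d\ln n).$$

### 2.3. Probabilistic Tools

Call $Z$ *$\beta$-subgaussian* if $\mathbb Ee^{\lambda Z}\le e^{\beta^2\lambda^2/2}$ for all $\lambda\ge0$. Then $\Pr(Z>z)\le e^{-z^2/(2\beta^2)}$ for $z\ge0$. The maximum of $N$ such variables, however dependent, has expectation at most $\beta\sqrt{2\ln N}$. We also use four known facts.

- **(F1)** If the density of $w$ is a standard Gaussian density times a log-concave function, then its covariance is at most $I$ [6]. Applying this to exponential tilts shows that $(w-\mathbb Ew)\cdot v$ is $|v|$-subgaussian. This covers all posteriors of the Gaussian prior under noiseless or logistic responses.
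- **(F2)** A linear function $Z$ of a log-concave random vector satisfies $(\mathbb EZ^2)^{1/2}\le C\,\mathbb E|Z|$ and $\Pr(Z\ge\mathbb EZ)\ge1/e$ [16].
- **(F3)** If $F$ is a 1-Lipschitz function of a standard Gaussian vector, then $\operatorname{Var}F\le1$, and both $F-\mathbb EF$ and $\mathbb EF-F$ are 1-subgaussian [3].
- **(F4)** If $w\sim N(0,I)$ and an estimate $\hat w$ takes at most $N$ values, then $\mathbb E|w-\hat w|^2\ge dN^{-2/d}$ [10].

### 2.4. Related Approaches

The closest sequential result we know is due to Astudillo et al. [1]. For pairs from a fixed finite set, and under conditions on the prior and the noise, they show that maximizing noiseless EUS has Bayesian simple regret $o(1/T)$. That result takes $T\to\infty$ on one instance. It gives no dependence on $n$ or $d$ and no comparison with the optimal policy. Wu and Gardner [26] observe experimentally that these queries cluster around the estimated optimum. For general tests, myopic value of information is known to be unreliable in the worst case [8].

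Policies built for exploration have stronger guarantees. Query by committee reduces error geometrically [11], and entropy pursuit is optimal for an entropy objective when suitable queries can be constructed [18]. Sorting random samples gives polynomial comparison bounds under margin or bit-complexity assumptions [9, 13]. None of these methods tries to display good recommendations.

Greedy policies can succeed in contextual bandits with diverse or perturbed contexts [2, 14], and our use of smoothed analysis [21] follows Kannan et al. [14]. For Gaussian bandits, Singhvi et al. [20] contrast candidate pools redrawn in every round with a fixed pool, on which greedy selection can lock onto a poor candidate. The positive results in this literature rely on numerical rewards and new randomness in every round. We observe only choices, and we search one catalogue adaptively throughout.

A ban on repetition is familiar as a modelling constraint in collaborative filtering [7]. Here it serves as the means of exploration.

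## 3. Elicitation with Repeated Items

We show that unrestricted recommendation sets make almost no use of the attributes of an incoherent catalogue. The regret-based case is short and shows the mechanism. The Bayesian case takes more work, because the user is random and the system's favourite keeps changing.

### 3.1. Elicitation under Minimax Regret

Let $W_t$ be the set of vectors in the unit ball that agree with the first $t$ answers. Following [5, 25], setwise max regret and minimax regret are

$$\mathrm{SMR}_t(S)=\max_{w\in W_t}\Big(\max_{x\in X}u_x-\max_{x\in S}u_x\Big),\qquad \mathrm{MMR}_t=\min_{x\in X}\mathrm{SMR}_t(\{x\}).$$

A *current solution pair* consists of a minimax optimal item and an item that realizes its max regret.

**Proposition 3** *Let $X$ be $\mu$-incoherent with $\mu\le c/k^2$. Suppose a strategy displays $k$ items in the first round. Suppose each later set has at most $k$ items and setwise max regret no greater than that of a current solution pair. Then, for some user, $\mathrm{MMR}_t\ge1-C\mu$ for all $1\le t\le n/k-2$.*

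The condition on later sets holds for the regret-based methods of [25]: minimax optimal sets, the setwise chain of adversaries, and query iteration started from that chain.

**Proof.** Let $x_1$ belong to the first set, and take the user $w=x_1/|x_1|$. She chooses $x_1$ whenever it appears. Suppose it appeared in each of the first $t$ rounds, and let $D=X\setminus X_t$. Then $W_t$ is cut out by the constraints $u_{x_1}\ge u_y$ for $y\in D$.

Suppose $x_1\in S$ and $|S\cup D|\ge j$. On $W_t$, the best item of $S$ is at least as good as every item of $S\cup D$, and hence as the average of $j$ of them. The distance from any other item to this average gives

$$\mathrm{SMR}_t(S)\le\sqrt{1+1/j+4\mu}.\tag{2}$$

Suppose instead that $x_1\notin S$ and $|S|=j\le k$. Pick $z\notin S\cup D$ and put $v=z-\frac1j\sum_{y\in S}y+6\mu x_1$. Then $v\cdot x_1\ge3\mu\ge v\cdot y$ for $y\in D\setminus\{x_1\}$, so $v/|v|\in W_t$. Both $|v|^2$ and $v\cdot(z-y)$, for $y\in S$, equal $1+1/j+O(\mu)$. Hence

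$$\mathrm{SMR}_t(S)\ge\sqrt{1+1/j}-C\mu.\tag{3}$$

By (2) with $j=2$ and (3) with $j=1$, the unique minimax optimal item is $x_1$. For $z\notin D$, the direction $z+3\mu x_1$ satisfies the constraints and gives $\mathrm{MMR}_t\ge1-C\mu$. The second item of a current solution pair therefore lies outside $D$, so (2) applies to that pair with $j=k+1$. By (3), every set of at most $k$ items that omits $x_1$ is worse. Thus $x_1$ appears again, which completes the induction. □

On a random catalogue, fixed comparisons do far better. Compare $T\ge d$ disjoint pairs, and apply Lemma 2 to their differences, which are independent Gaussian vectors. For nonzero $w,w'\in W_T$, the wedge $\{z:w\cdot z>0>w'\cdot z\}$ contains none of them. The angle between $w$ and $w'$ is then $O(d\ln T/T)$, and so is $\mathrm{MMR}_T$.

### 3.2. Bayesian Elicitation

Assume the Gaussian prior and a $\mu$-incoherent catalogue with $\mu\le1/10$. The posterior is the prior restricted to the convex cone

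$$K_t=\{w:\ u_x\ge u_z\text{ whenever $x$ was chosen over $z$ in the first $t$ rounds}\}.$$

Let $B_t$ be the set of items chosen so far, and let $J_t=|B_t|$. An item is *undefeated* if nothing has been chosen over it. On a history of positive probability the relation "chosen over" is acyclic. So each item $y$ has an undefeated $\bar y\in B_t\cup\{y\}$ with $u_{\bar y}\ge u_y$ on $K_t$.

While $J_t$ is small, we can move the utility of one item, almost alone, without leaving $K_t$. The construction resembles the dual certificates of sparse recovery [12].

**Lemma 4** *Suppose $\mu J_t\le1/5$. Let $y\in X$ and $B=B_t\setminus\{y\}$. For each sign there is a vector $v=v_y^\pm=\pm y+\sum_{x\in B}a_xx$, with $0\le a_x\le5\mu$ and $|v|^2\le1+5\mu$, such that*

$$v\cdot x=3\mu\quad(x\in B),\qquad |v\cdot y\mp1|\le2\mu,\qquad |v\cdot z|\le2\mu\quad(z\notin B\cup\{y\}).$$

*Moreover, $v_y^+\in K_t$ if $y$ is undefeated, and $v_y^-\in K_t$ if $y\notin B_t$.*

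**Proof.** Write the Gram matrix of $B$ as $I+E$. The absolute row sums of $E$ are at most $1/5$. The equations $v\cdot x=3\mu$ read $(I+E)a=b$, where $b_x=3\mu\mp y\cdot x\in[2\mu,4\mu]$. Thus $\|a\|_\infty\le5\mu$ and $\|Ea\|_\infty\le\mu$, so $a\ge0$.

For $z\notin B$ we have $|\sum_xa_x\,x\cdot z|\le\mu$, which gives the other two bounds. Also $|v|^2=\pm v\cdot y+3\mu\sum_xa_x\le1+5\mu$.

In each of the two final cases, every chosen item $x$ has $v\cdot x\ge3\mu$, and every defeated item $z$ has $v\cdot z\le3\mu$. Hence $v\in K_t$. □

**Lemma 5** *(a) If $v\in K_t$, then $-w\cdot v$ is $|v|$-subgaussian under the posterior.*

*(b) If $v\in K_t$ and $f\ge0$ is continuous and piecewise affine, then $\mathbb E_t\,\partial_vf\le\mathbb E_t[(w\cdot v)f]$. In particular, $m_t\cdot v\ge0$.*

*(c) If $t\ge1$ and $\mu J_t\le1/5$, then some item of $B_t$ attains $\mathrm{EU}^*_t$.*

**Proof.** For $\lambda\ge0$ we have $K_t+\lambda v\subseteq K_t$. A change of variables gives

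$$\mathbb E_tf(w)\ge\mathbb E_t\big[f(w+\lambda v)\,e^{-\lambda w\cdot v-\lambda^2|v|^2/2}\big].$$

Taking $f=1$ proves (a). Differentiating at $\lambda=0$, by dominated convergence, proves (b).

For (c), let $A=\max_{x\in B_t}m_t\cdot x$. Some $y\in B_t$ is undefeated. Its vector $v_y^+$ is a nontrivial nonnegative combination of $B_t$ with $m_t\cdot v_y^+\ge0$, so $A\ge0$. For $y\notin B_t$, the inequality $m_t\cdot v_y^-\ge0$ gives $m_t\cdot y\le5\mu J_tA\le A$. □

We now use part (b) to charge each new winner to an increase in expected utility. This keeps $J_t$ small, and while $J_t$ is small every new item is almost as uncertain as it was under the prior.

**Theorem 6** *Every myopic policy satisfies, for all $T\ge1$,*

$$V_T\le\sqrt{2\ln(kT)}+\frac{Ck}{\alpha}\,\mu\ln(kT)\sqrt{\ln n}.$$

*Every retaining policy satisfies the same bound with $\alpha=1$.*

**Proof.** Let $\tau$ be the first $t\le T$ with $\mu J_t>1/10$, or $T$ if there is none. Then $\mu J_\tau\le1/5$. Let $M$ be the largest $|u_y|$ among the items displayed in the first $\tau$ rounds.

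*Step 1: displayed items have moderate utilities.* Suppose $y$ is first displayed in round $t+1\le\tau$. Both vectors $v_y^\pm$, formed at time $t$, lie in $K_t$. By Lemma 5(a), the variables $Z_y^\pm=-w\cdot v_y^\pm$ are $\sqrt{1+5\mu}$-subgaussian. They satisfy

$$\mp u_y\le Z_y^\pm+5\mu J_tM\le Z_y^\pm+M/2.\tag{4}$$

Index these variables by round, position and sign, and put zero in unused positions. By (4), $M$ is at most twice the maximum of $2kT$ subgaussian variables. So, for $h=C\sqrt{\ln(kT)}$,

$$\mathbb EM\le h,\qquad \mathbb E\big[M^2\mathbf 1_{M>h}\big]\le1/(kT).\tag{5}$$

*Step 2: few items are ever chosen.* Consider a myopic policy at a time $1\le t<\tau$, and write $S=S_{t+1}$. Let $x^*\in B_t$ attain $\mathrm{EU}_t^*$, and let $u^*$ be its utility. Put

$$\Gamma_t=\max_{|S'|=k}\mathrm{EUS}_t(S')-\mathrm{EU}^*_t.$$

Fix $y\in S\setminus B_t$. Up to a null event, $y$ can be chosen in two ways.

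First, we may have $u_y>u^*$. This requires $\bar y\ne x^*$ and $u_{\bar y}>u^*$. Apply Lemma 5(b) with $v=v_{\bar y}^+$ and $f=(u_{\bar y}-u^*)_+$. Here $v\cdot(\bar y-x^*)\ge1-5\mu\ge1/2$ and $|w\cdot v|\le3M/2$. Hence

$$\Pr\nolimits_t(u_y>u^*)\le3\,\mathbb E_t[Mf],\qquad\text{and}\qquad\mathbb E_tf\le\Gamma_t.$$

Second, $y$ may be chosen although $u_y<u^*$. Use $v=v_y^-$ and $f'=(u^*-\max_Su)_+$. We have $v\cdot x^*\ge v\cdot z$ for every item $z$, and $v\cdot(x^*-y)\ge1$. So $\partial_vf'$ is nonnegative, and is at least $1$ on this event. The event therefore has probability at most $\frac32\mathbb E_t[Mf']$.

Since $\mathrm{EUS}_t(S)\ge\mathrm{EU}_t^*$,

$$\mathbb E_tf'\le\mathbb E_t\big(\max\nolimits_Su-u^*\big)_+\le\tfrac{k}{k-1}\Gamma_t\le2\Gamma_t.$$

For the middle inequality, replace a uniformly random member of $S$ by $x^*$. The best member survives with probability $(k-1)/k$.

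Both $f$ and $f'$ are at most $2M$. Thus $Mf\le hf+2M^2\mathbf 1_{M>h}$, and likewise for $f'$. Summing over $y$ gives

$$\Pr\nolimits_t(J_{t+1}>J_t)\le6kh\,\Gamma_t+9k\,\mathbb E_t\big[M^2\mathbf 1_{M>h}\big].$$

By (1), $\alpha\Gamma_t\le\mathbb E_t\mathrm{EU}^*_{t+1}-\mathrm{EU}^*_t$. Together with Lemma 5(c), this gives

$$\alpha\,\mathbb E\sum_{t<\tau}\Gamma_t\le\mathbb E\,\mathrm{EU}^*_\tau\le\mathbb EM\le h.$$

Using (5) and $J_1=1$, we obtain

$$\mathbb EJ_\tau\le10+6kh^2/\alpha.\tag{6}$$

For a retaining policy, the last choice dominates every displayed item and can be taken as $x^*$. Then $f'=0$ and $\bar y\in\{x^*,y\}$. The same argument applies with $\Gamma_t=\mathrm{EUS}_t(S)-\mathrm{EU}_t^*$ and $\alpha=1$.

*Step 3: the final recommendation.* Let $U=\max_{x\in X}|u_x|$, and let $Z$ be the maximum of the $kT$ variables $Z^-$. We claim that an optimal final recommendation $\hat x$ satisfies

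$$u_{\hat x}\le Z+20\mu J_\tau U.$$

If $\mu J_T\le1/10$, then $\tau=T$ and we may take $\hat x\in B_T$, so (4) proves the claim. Otherwise $20\mu J_\tau>2$. The claim then follows from $Z\ge-U$, which holds because $Z_y^-=u_y$ in the first round.

Now $\mathbb EZ\le\sqrt{2(1+5\mu)\ln(kT)}$. Since $1\le J_\tau\le n$, truncating $U$ at $C\sqrt{\ln n}$ gives $\mathbb E[J_\tau U]\le C\sqrt{\ln n}\;\mathbb EJ_\tau$. Substituting (6) completes the proof. □

The leading term is the value of scanning a fixed list of $kT$ items. Myopic policies do achieve essentially this much.

**Proposition 7** *For every myopic policy and every set $Y$ of $N$ items,*

$$V_T\ge(1-e^{-\alpha T/N})\,\mathrm{EUS}_0(Y).$$

**Proof.** With $u^*$ and $\Gamma_t$ as above,

$$\mathrm{EUS}_t(Y)-\mathrm{EU}^*_t\le\sum_{y\in Y}\mathbb E_t(u_y-u^*)_+\le N\Gamma_t.$$

By (1), $V_{t+1}-V_t\ge(\alpha/N)(\mathrm{EUS}_0(Y)-V_t)$. Iterate from $V_0=0$. □

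Distinct items satisfy $\mathbb E(u_x-u_y)^2\ge2(1-2\mu)$. By the Sudakov–Fernique inequality [24], $\mathrm{EUS}_0(Y)$ is therefore at least $\sqrt{1-2\mu}$ times the expected maximum of $N$ independent standard Gaussians. That maximum is $(1-o(1))\sqrt{2\ln N}$.

## 4. Elicitation with Fresh Recommendation Sets

Section 4.1 shows that fresh policies learn the utility function at a geometric rate. Section 4.2 bounds what any policy can achieve, and Section 4.3 combines these results into the main theorem. Sections 4.4 and 4.5 treat noisy responses and arbitrary priors. The prior is Gaussian until Section 4.5.

### 4.1. The Rate of Learning

We measure the remaining uncertainty and the movement of the mean by

$$\rho_t=\sqrt{\operatorname{tr}\Sigma_t},\qquad R_t=\mathbb E\rho_t,\qquad D_t=\big(\mathbb E_t|m_{t+1}-m_t|^2\big)^{1/2}.$$

Thus $R_0=\sqrt d$, $\rho_t\le\sqrt d$ and $\mathbb E|w-m_t|\le R_t$. The law of total variance and Jensen's inequality give

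$$\mathbb E_t\rho_{t+1}^2=\rho_t^2-D_t^2,\qquad \mathbb E_t\rho_{t+1}\le\rho_t-\frac{D_t^2}{2\rho_t}.\tag{7}$$

The policy selects items after inspecting the whole catalogue, so they are not independent samples. We handle this by a union bound over all dialogues.

A *script* is a sequence $S_1,\dots,S_{T+1}$ of disjoint $k$-sets of item indices, with an answer and a marked item in each. Let $\ell_t$ be the marked item of $S_{t+1}$. Given the catalogue, the first $t$ sets and answers determine $\Sigma_t$; we put $\Sigma_t=0$ if these answers have probability zero. Define

$$s_t=\big|\Sigma_t^{1/2}(\ell_{t+1}-\ell_t)\big|.$$

**Lemma 8** *With high probability, a $\sigma$-smoothed catalogue satisfies the following for every $T$, every script and every $0\le t_0<T$, where $L=T-t_0$:*

$$\sum_{t=t_0}^{T-1}\rho_t\le\frac{\sqrt d}{\sigma}\sum_{t=t_0}^{T-1}s_t+C\sqrt{LTk\ln n}.$$

**Proof.** Fix the script before drawing the catalogue. Condition on the items in $S_1,\dots,S_t$, which fixes $\Sigma_t$. Because the sets are disjoint,

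$$F_t:=\frac{\sqrt d}{\sigma\sqrt2}\,s_t=\big|\Sigma_t^{1/2}(b+G)\big|$$

for a fixed vector $b$ and a standard Gaussian vector $G$. By (F1), $F_t$ is 1-Lipschitz in $G$. Its second moment is at least $\rho_t^2$, so by (F3) its mean is at least $\rho_t-1$. Hence $\rho_t-1-F_t$ is conditionally 1-subgaussian.

This variable is determined by the items in $S_1,\dots,S_{t+2}$. We may therefore multiply the conditional bounds over the even values of $t$, and separately over the odd ones. Each of the two sums exceeds $\sqrt{2L\Lambda}$ with probability at most $e^{-\Lambda}$.

For a given $T$ there are at most $(k^2n^k)^{T+1}\le n^{4kT}$ scripts. Take $\Lambda=6kT\ln n$ and sum the failure probabilities over scripts, parities, $t_0$ and $T$. The terms $-1$ contribute $L\le\sqrt{LT}$. □

**Theorem 9** *With high probability over a $\sigma$-smoothed catalogue, every fresh policy satisfies, whenever $k(T+1)\le n$,*

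$$R_T\le\sqrt d\,\exp\!\big(-c\alpha^2\sigma^2T/d\big)+C\sqrt{k\ln n\ln d}.$$

**Proof.** Mark the item $\ell_t\in S_{t+1}$ with the greatest mean under $m_t$. Every run of the policy is then a script. Put

$$a_t=m_t\cdot\ell_t,\qquad g_t=\mathrm{EUS}_t(S_{t+1})-a_t.$$

Let $\xi$ be the item chosen from $S_{t+1}$. We have $\mathrm{EUS}_t(S_{t+1})=\mathbb E_t[m_{t+1}\cdot\xi]$ and $m_t\cdot\xi\le a_t$, so

$$g_t\le\mathbb E_t[(m_{t+1}-m_t)\cdot\xi]\le3D_t.\tag{8}$$

For each fixed $y\in X_t$, (F2), the identity $|z|=2z_+-z$ and Observation 1 give

$$c\,\big|\Sigma_t^{1/2}(y-\ell_t)\big|\le\mathbb E_t|u_y-u_{\ell_t}|\le2g_t/\alpha+a_t-m_t\cdot y.$$

Whatever the next answer is, $\ell_{t+1}$ is one of these items $y$. Therefore

$$c\,s_t\le2g_t/\alpha+(a_t-a_{t+1})+3|m_{t+1}-m_t|.\tag{9}$$

The term $a_t-a_{t+1}$ measures how far one marked item is ahead of the next, and it telescopes. The boundary terms satisfy $|\mathbb Ea_t|\le\mathbb E\max_x|u_x|\le C\sqrt{\ln n}$.

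Let $Q=\sum_{t=t_0}^{T-1}R_t$. Combining Lemma 8 with (9) and taking expectations gives

$$Q\le\frac{C\sqrt d}{\alpha\sigma}\Big(\sum_{t=t_0}^{T-1}\mathbb E[g_t+D_t]+\sqrt{\ln n}\Big)+C\sqrt{LTk\ln n}.\tag{10}$$

By Cauchy–Schwarz and (7),

$$\sum_{t=t_0}^{T-1}\mathbb ED_t\le\Big(Q\sum_{t=t_0}^{T-1}\mathbb E\frac{D_t^2}{\rho_t}\Big)^{1/2}\le\sqrt{2Q(R_{t_0}-R_T)}.$$

Substitute this and (8) into (10). Apply $\sqrt{ab}\le(a+b)/2$ to absorb $Q/2$ on the left, and use $Q\ge LR_T$. For $L_0=\lceil Cd/(\alpha\sigma)^2\rceil$, the result is

$$(L+L_0)R_T\le L_0R_{t_0}+C\sqrt{k\ln n}\,\big(\sqrt{L_0}+\sqrt{LT}\big).\tag{11}$$

If $T\le L_0$, take $t_0=0$. Since $1+T/L_0\ge2^{T/L_0}$, we get $R_T\le2^{-T/L_0}\sqrt d+C\sqrt{k\ln n}$.

For larger $T$, apply (11) to consecutive windows of length $L_0$:

$$R_{jL_0}\le\tfrac12R_{(j-1)L_0}+C\sqrt{jk\ln n},\qquad\text{so}\qquad R_{jL_0}\le2^{-j}\sqrt d+2C\sqrt{jk\ln n}.$$

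Take $j=\min\{\lfloor T/L_0\rfloor,\lceil\log_2d\rceil\}$ and use the fact that $R_t$ is nonincreasing. □

### 4.2. A Bound for All Policies

Counting bits does not by itself bound the value of a dialogue, since $\log_2n$ bits suffice to name the best item. We must also show that choice queries cannot steer the posterior mean toward a single item.

**Theorem 10** *With high probability over a random catalogue, every policy satisfies, for all $T\ge1$,*

$$V_T\le\sqrt{2\big(1-k^{-2T/d}\big)\ln n}+C\sqrt{\ln(kT)}.$$

*This holds even if queries contain arbitrary vectors of $\mathbb R^d$, and under either noiseless or logistic responses.*

**Proof.** Let $r=\sqrt{2(\ln n)/d}$. The sum of $N$ given items is distributed as $\sqrt{N/d}\,G$, with $G$ standard Gaussian. By (F3), its norm exceeds $2\sqrt N+Nr$ with probability at most $e^{-d/2}n^{-N}$. There are at most $n^N/N!$ sets of size $N$, so with high probability no set of any size exceeds this bound.

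Let $Y_t$ consist of the $\min\{n,kT\}$ items with the greatest means under $m_t$. An item outside $Y_t$ has mean at most the average over $Y_t$. Hence

$$m_t\cdot x\le r'|m_t|\quad\text{for }x\notin Y_t,\qquad\text{where }r'=r+2/\sqrt{kT}.$$

At $t=0$ this holds for all items, since $m_0=0$. Let $\hat x\in Y_T$ be the final recommendation, and let $s\ge1$ be the first time with $\hat x\in Y_s$. Then

$$u_{\hat x}\le r'\max_{t<T}|m_t|+(w-m_{s-1})\cdot\hat x.\tag{12}$$

Given the first $t-1$ answers, $Y_t$ is one of at most $k$ known sets. By (F1), the last term of (12) is thus bounded by the maximum of $(kT)^2$ variables, each 3-subgaussian. Its expectation is at most $6\sqrt{\ln(kT)}$.

For the first term, let $e_t$ be a unit vector along $m_t$. Then

$$|m_t|\le|m_T|+\mathbb E_T[(m_t-w)\cdot e_t].$$

The last variable is 1-subgaussian, by (F1) and Jensen's inequality. So $\mathbb E\max_{t<T}|m_t|\le\mathbb E|m_T|+\sqrt{2\ln T}$.

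Finally, (F4) gives

$$\mathbb E|m_T|^2=d-\mathbb E|w-m_T|^2\le d\big(1-k^{-2T/d}\big)\le2T\ln k.$$

Use the first of these two bounds for $r\,\mathbb E|m_T|$. The second gives $2\,\mathbb E|m_T|/\sqrt{kT}\le2$. □

### 4.3. The Connection between EUS and Sequential Value

For a given policy, let $T(q)$ be the least $T$ with $V_T\ge qV_\infty$. We can now prove the main result.

**Theorem 11** *Fix $k$, $\alpha$ and $q\in(0,1)$. Let $d\to\infty$, with $\ln d=o(\ln n)$ and $\ln n=o(d/\ln d)$. With probability tending to one over a random catalogue, the following hold.*

*(a) Every policy has* $\displaystyle T(q)\ge\frac{1-o(1)}{2\ln k}\;d\ln\frac1{1-q^2}$.

*(b) Every fresh policy has* $\displaystyle T(q)\le C\,d\ln\frac1{1-q^2}$, *where $C$ depends only on $k$ and $\alpha$.*

*(c) If also $\ln n=o(d^{1/3})$, then every myopic policy has $T(q)=n^{q^2+o(1)}$, and every retaining policy has $T(q)\ge n^{q^2-o(1)}$.*

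**Proof.** In this proof constants may depend on $k$ and $\alpha$. Choose $h$ so that a standard Gaussian exceeds $h$ with probability $d^3/n$. Then $h=(1-o(1))\sqrt{2\ln n}$. By Lemma 2, for every unit vector $e$, more than $d^2$ items satisfy $e\cdot x\ge h/\sqrt d$.

This has two consequences. First, $V_\infty\ge h\,\mathbb E|w|/\sqrt d$. All items have norm $1+o(1)$, so $V_\infty=(1+o(1))\sqrt{2\ln n}$. Second, whenever $kT\le d^2$,

$$V_T\ge\mathbb E\max_{x\in X_T}m_T\cdot x\ge h\,\mathbb E|m_T|/\sqrt d.\tag{13}$$

Part (a) follows from Theorem 10, whose error term is $o(V_\infty)$ when $T=O(d)$.

For (b), fix $\theta>0$ and let $T=\lceil\theta d\rceil$. Theorem 9 gives $R_T\le(e^{-c\theta}+o(1))\sqrt d$. Hence

$$\mathbb E|m_T|\ge\mathbb E|w|-R_T\ge(1-e^{-c\theta}-o(1))\sqrt d,\tag{14}$$

$$\mathbb E|m_T|^2=d-\mathbb E\rho_T^2\ge d-\sqrt d\,R_T\ge(1-e^{-c\theta}-o(1))\,d.\tag{15}$$

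Bound (14) suffices for large $\theta$. For small $\theta$ we use (15) and a fourth moment. On a history of probability $p$, Jensen's inequality gives

$$e^{|m_T|^2}\le\mathbb E_Te^{m_T\cdot w}\le e^{|m_T|^2/2}/p.$$

Thus $\mathbb Ee^{|m_T|^2/2}\le k^T$, and so $(\mathbb E|m_T|^4)^{1/2}\le CT$. Let $\theta_0$ satisfy $e^{-c\theta_0/2}=1/2$. For $\theta\le\theta_0$, Hölder's inequality gives

$$\mathbb E|m_T|\ge\frac{(\mathbb E|m_T|^2)^{3/2}}{(\mathbb E|m_T|^4)^{1/2}}\ge\big(c'\sqrt\theta-o(1)\big)\sqrt d.$$

For $\theta\ge\theta_0$ we have $(1-e^{-c\theta})^2\ge1-e^{-c\theta/2}$. In both cases (13) yields

$$V_T/V_\infty\ge\sqrt{1-e^{-c''\theta}}-o(1),\qquad c''=\min\{c'^2,c/2\}.$$

Taking $\theta=(2/c'')\ln\frac1{1-q^2}$ proves (b).

For (c), the catalogue is $\mu$-incoherent with $\mu\ln n\to0$. Theorem 6 gives $V_T/V_\infty\le\sqrt{\ln T/\ln n}+o(1)$ for $T\le n$, which proves both lower bounds. For the upper bound, apply Proposition 7 with $N=\lceil n^{q^2+\varepsilon}\rceil$ and $T=\lceil N\ln n\rceil$, for any small fixed $\varepsilon>0$. □

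Inequality (13) uses only undisplayed items. The guarantee in (b) therefore also holds for the expected EUS of the next displayed set. After $O(d)$ rounds, the restricted policy is showing far better recommendations than the unrestricted one.

The separation extends to much larger catalogues. If $\ln n=o(d/\ln^2d)$, Theorem 6 still gives $V_T=o(V_\infty)$ for myopic policies at every $T$ polynomial in $d$.

The separation is invisible in short dialogues. For $T\le d/\ln n$, Theorem 10 and Proposition 7 show that the value of a myopic policy is within a constant factor of the optimum.

### 4.4. Fresh Sets under the Logistic Noise Model

Suppose the user chooses $x\in S$ with probability $p_x(w)$ proportional to $e^{\gamma u_x}$, where $\gamma>0$. The system updates its belief with this model but selects sets by noiseless EUS, as in the experiments of [25].

**Theorem 12** *With high probability over a $\sigma$-smoothed catalogue, every fresh policy satisfies, under logistic responses and for $d\le T\le n/k-1$,*

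$$R_T\le C\sqrt d\,(d/T)^{1/4}+C\sqrt{\ln n},$$

*where $C$ depends only on $k,\alpha,\sigma,\gamma$. In the setting of Theorem 11, with $\gamma$ fixed, fresh policies and optimal policies both have $T(q)=\Theta(d)$ for each fixed $q$.*

**Proof.** Lemma 8 and relations (7), (9) and (10) do not use noiseless responses. We only need to replace (8).

Let $\xi$ be the chosen item. Let $w'$ be an independent posterior sample, with utilities $u'$ and choice probabilities $p'$. Then

$$3D_t\ge\mathbb E_t[(m_{t+1}-m_t)\cdot\xi]=\sum_{x\in S_{t+1}}\operatorname{Cov}_t(p_x,u_x)=\frac1{2\gamma}\,\mathbb E_t\sum_x(p_x-p'_x)\ln\frac{p_x}{p'_x}.$$

By Pinsker's inequality, the last sum is at least $\|p-p'\|_1^2$.

Let $y$ be the best item of $S_{t+1}$ under $w$, and let $\Delta=u_y-u_{\ell_t}$, so that $g_t=\mathbb E_t\Delta$. Since $p_y\ge1/k$, we have $p_y-p_{\ell_t}\ge(1-e^{-\gamma\Delta})/k$. Item $\ell_t$ has the greatest mean in the set, so (F2) gives $p'_y\le p'_{\ell_t}$ with probability at least $1/e$ over $w'$. Hence $D_t\ge c\,\mathbb E_t\min\{\Delta^2,1\}$.

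Also $\Delta\le\max_{x\in S_{t+1}}(w-m_t)\cdot(x-\ell_t)$, so (F1) gives $\mathbb E_t\Delta^2\le36k$. By Cauchy–Schwarz,

$$g_t^2\le\mathbb E_t\min\{\Delta^2,1\}\cdot\mathbb E_t\max\{\Delta^2,1\}\le CD_t.$$

By (7), $\sum_t\mathbb ED_t^2\le d$. Hölder's inequality now gives $\sum_{t<T}\mathbb E[g_t+D_t]\le CT^{3/4}d^{1/4}$ for $T\ge d$. Substitute this into (10) with $t_0=0$, and use $Q\ge TR_T$.

The last claim follows from (13), the bound $\mathbb E|m_T|\ge\mathbb E|w|-R_T$, and Theorem 10. □

### 4.5. Arbitrary Priors

We return to noiseless responses and allow any prior on the unit ball. Theorem 9 no longer applies. Even for a Gaussian prior, its residual error could lie in exactly the directions that matter for a given catalogue, so a different argument is needed.

We show that a fresh policy either learns or displays many nearly equivalent items at the frontier of the remaining catalogue. In a smoothed catalogue, the second alternative forces $w$ to be almost parallel to its mean.

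Put $\delta=c\sigma/\sqrt d$ for a small constant $c$. For a unit vector $e$, let $w_\perp$ be the component of $w$ orthogonal to $e$.

**Lemma 13** *Let $n\ge Cd\ln n$. With high probability, a $\sigma$-smoothed catalogue has the following properties.*

*(a) No slab of width $2\delta$ contains more than $n/4$ items.*

*(b) Let $e$ be a unit vector, $x_0\in X$, $0\le\eta\le\delta/\sqrt{\ln n}$ and $N\ge d\ln n$. Suppose at most $N$ items satisfy $e\cdot(x-x_0)>\eta$. Then, for $w_\perp\ne0$ and $s\ge0$, the number of items with $|e\cdot(x-x_0)|\le\eta$ and $|w\cdot(x-x_0)|\le s$ is at most*

$$C_1d\ln n+\frac{CN\eta s\sqrt{\ln n}}{\delta^2|w_\perp|},$$

*where $C_1\ge1$ is an absolute constant.*

**Proof.** Each item falls in a given slab of width $2\delta$ with probability at most $c$. Lemma 2 gives (a).

For (b), we first show that for each item $x_i$ and each real $a$,

$$\Pr(|e\cdot x_i-a|\le\eta)\le\frac{C\eta\sqrt{\ln n}}{\delta}\Pr(e\cdot x_i>a+\eta)+\frac1n.$$

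In standard units the interval has length at most $2\eta/\delta\le2/\sqrt{\ln n}$. If it lies above $\sqrt{2\ln n}$, its probability is at most $1/n$. Otherwise, the Gaussian hazard rate, which is at most $1+\max\{z,0\}$ at the point $z$, is at most $C\sqrt{\ln n}$ on the interval. The tail probability then changes across the interval by a factor of at most $1+C\eta\sqrt{\ln n}/\delta$, as required.

Given $e\cdot x_i$, the variable $w\cdot x_i$ is Gaussian with standard deviation at least $\delta|w_\perp|$. It falls in a given interval of length $2s$ with probability at most $s/(\delta|w_\perp|)$.

Let $P$ be the intersection of the two slabs, and let $P'$ be the halfspace in the hypothesis. Summing over items gives

$$\nu(P)\le1+\frac{C\eta s\sqrt{\ln n}}{\delta^2|w_\perp|}\,\nu(P').$$

Lemma 2 holds for all such regions at once. It gives $\nu(P')\le CN$ and then bounds $N(P)$. □

Set $L=\lceil4C_1d\ln n\rceil$.

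**Lemma 14** *Consider a fresh policy, a prior on the unit ball, and $L\le T\le n/(2k)$. There is a time $t\le T$ with the following property. The first $t$ answers determine a number $\eta\ge0$, distinct items $y_1,\dots,y_L$, and a set $Y$ of at least $n-kT$ items, such that $\mathbb E\eta\le CL^2/(\alpha T)$ and*

$$\mathbb E_t|w\cdot(y_i-y_1)|\le\eta\quad(i\le L),\qquad \mathbb E_t\big(w\cdot(z-y_1)\big)_+\le\eta\quad(z\in Y).$$

**Proof.** All answers are determined by the signs of fewer than $n^2$ linear functions of $w$. There are at most $n^{Cd}$ sign patterns, so the entire dialogue has entropy at most $CL$.

Divide the dialogue into $\lfloor T/L\rfloor$ blocks of $L$ rounds. For the block starting at time $t$, let $1-\pi$ be the conditional probability of its most likely answer sequence. The conditional entropy of the block is at least $-\ln(1-\pi)\ge\pi$. By the chain rule, the values $\mathbb E\pi$ sum to at most $CL$ over the blocks.

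Let $y_1,\dots,y_L$ be the choices along the most likely sequence, and let $Y$ be the set of items undisplayed at its end. Put $\varepsilon=12\pi/\alpha$. We claim that

$$\mathbb E_t(u_z-u_{y_i})_+\le\varepsilon\qquad\text{for }z\in Y\cup\{y_i,\dots,y_L\}.\tag{16}$$

Utility differences are at most $6$. So the event that the dialogue leaves the sequence before its $i$th round contributes at most $6\pi$. Conditional on the complementary event, Observation 1 bounds the expectation by $6/\alpha$ times the probability that $y_i$ is not chosen. This contributes at most $6\pi/\alpha$, which proves (16).

Let $\Lambda=m_t\cdot(y_1-y_L)$ and $\eta=\Lambda+3\varepsilon$. By (16), $\Lambda\ge-\varepsilon$, so $\eta\ge\varepsilon$. This proves the bound for $z\in Y$. Also by (16), $m_t\cdot(y_1-y_i)\le\Lambda+\varepsilon$. Therefore

$$\mathbb E_t|u_{y_i}-u_{y_1}|=2\,\mathbb E_t(u_{y_i}-u_{y_1})_++m_t\cdot(y_1-y_i)\le\eta.$$

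It remains to choose the block. Let $A_t=\max_{x\in X_t}m_t\cdot x$, so that $m_t\cdot y_1\le A_t$. If the block follows the most likely sequence, $A_{t+L}$ is attained at one fixed item of $Y$. Thus (16) gives

$$\mathbb E_tA_{t+L}-m_t\cdot y_L\le\varepsilon+6\pi\le2\varepsilon.$$

It follows that $\eta\le A_t-\mathbb E_tA_{t+L}+5\varepsilon$. Since $|A_t|\le3$, the values $\mathbb E\eta$ sum to at most $6+CL/\alpha$ over the blocks. Choose a block with the least $\mathbb E\eta$. □

**Theorem 15** *With high probability over a $\sigma$-smoothed catalogue, the following holds for all priors on the unit ball, all fresh policies and all $1\le T\le n/(2k)$:*

$$V_\infty-V_T\le\frac{C\sqrt k\;d^{5/2}\ln^2n}{\alpha\sigma^2\sqrt T}.$$

**Proof.** The left side is at most $6$, so we may assume that $T$ exceeds a large multiple of $L$. Take $t$, $\eta$, the items $y_i$ and the set $Y$ from Lemma 14. Write

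$$m=m_t,\qquad \kappa=\sqrt{kT(\ln n)/L}\ \ge\sqrt{\ln n},\qquad \mathrm{Reg}=\mathbb E_t\max_xu_x-\mathrm{EU}^*_t.$$

We show that on every history

$$\mathrm{Reg}\le C\kappa\eta/\delta^2.\tag{17}$$

*Case 1: $|m|\le2\kappa\eta/\delta$.* We have $|Y|\ge n/2$. By Lemma 13(a), for every $w$ at least half the items $z\in Y$ satisfy $|w\cdot(z-y_1)|\ge\delta|w|$. On the other hand, each $z\in Y$ has $\mathbb E_t|w\cdot(z-y_1)|\le2\eta+6|m|$. Averaging over $Y$ gives

$$\mathrm{Reg}\le6\,\mathbb E_t|w|\le C(\eta+|m|)/\delta,$$

which implies (17).

*Case 2: $|m|>2\kappa\eta/\delta$.* Put $e=m/|m|$ and $\eta'=\eta/|m|\le\delta/(2\kappa)$. Every $y_i$ has $|e\cdot(y_i-y_1)|\le\eta'$. No item of $Y$ has $e\cdot(z-y_1)>\eta'$, so at most $kT$ items do.

Define $s(w)=\frac2L\sum_i|w\cdot(y_i-y_1)|$. Then $\mathbb E_ts(w)\le2\eta$, and at least $L/2$ of the $y_i$ have $|w\cdot(y_i-y_1)|\le s(w)$. Apply Lemma 13(b) with $x_0=y_1$, width $\eta'$ and $N=kT$. Since $C_1d\ln n\le L/4$, we obtain for every $w$

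$$|w_\perp|\le\frac{C\kappa^2\eta'\,s(w)}{\delta^2}\le\frac{C\kappa\,s(w)}{\delta}.$$

Hence $\mathbb E_t|w_\perp|\le C\kappa\eta/\delta$.

We must also control users who point opposite to $m$. Let $\beta=(-w\cdot e)_+$. By Lemma 13(a), some $z\in Y$ has $|e\cdot(z-y_1)|\ge\delta$. Since $\eta'<\delta$, this means $e\cdot(z-y_1)\le-\delta$. Then

$$\delta\beta\le\big(w\cdot(z-y_1)\big)_++6|w_\perp|,$$

so $\mathbb E_t\beta\le C\kappa\eta/\delta^2$. An item that maximizes $e\cdot x$ has regret at most $6(|w_\perp|+\beta)$ for user $w$. This proves (17).

Finally, $V_\infty-V_T\le V_\infty-V_t=\mathbb E\,\mathrm{Reg}\le C\kappa L^2/(\alpha T\delta^2)$. Substituting $\kappa$, $L$ and $\delta$ gives the theorem. □

Thus expected regret $\varepsilon$ is reached after $O\big(kd^5\ln^4n/(\alpha^2\sigma^4\varepsilon^2)\big)$ rounds, even if the prior is chosen after the perturbation. If the catalogue is too small to supply that many fresh sets, scanning it takes no more rounds, up to a constant factor.

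Neither freshness nor perturbation can simply be dropped. Replacing the Gaussian prior by the uniform prior on the sphere rescales all expected utilities by one factor of order $d^{-1/2}$. Theorem 11(c) then shows that myopic policies satisfy no such polynomial bound. Without perturbation, a catalogue could list many identical copies of each item, and a fresh policy could imitate a myopic one.

## 5. Future Directions, Extensions and Related Work

Our optimality result is asymptotic, treats $k$ as fixed, and holds up to a constant that we have not optimized. It assumes exact posteriors. Experiments with particle or Gaussian approximations [23, 25] would show at what problem sizes the effect becomes visible. We also do not know whether fresh policies obtain the factor $\ln k$ that Theorem 11(a) allows for larger sets.

Theorem 15 gives polynomial efficiency for general priors, not optimality, and its exponents are unlikely to be tight. For catalogues with many near-copies, it may be better to exclude items similar to those already displayed as well.

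Theorem 6 concerns noiseless responses. Under logistic noise a strong item loses more often, so repeating it may be less harmful. We have not analyzed the constant noise model of [25], whose posteriors are not log-concave. We also leave open whether a ban on repetition repairs the regret-based strategies of Section 3.1.

## 6. Conclusions

The one-round equivalence between recommendation sets and choice queries does not by itself extend to a dialogue. On typical large catalogues, repeating the myopically optimal query is asymptotically no more valuable than scanning a list.

A simple restriction restores the connection. When the system displays optimal recommendation sets among the items the user has not yet seen, its dialogue is within a constant factor of the shortest possible on those same catalogues. It remains polynomially efficient for every bounded prior on smoothed catalogues, and the existing greedy algorithm suffices to construct the sets.

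## Appendix A. Proof of Lemma 2

Draw an independent copy of each point, and let $N'(P)$ count the copies in $P$. Intersections of four halfspaces cut at most $n^{Cd}$ different subsets out of the $2n$ points.

Swap each point with its copy independently with probability $1/2$. This preserves the joint distribution and every sum $N(P)+N'(P)$. For a fixed subset, $N-N'$ becomes a sum of at most $N+N'$ independent signs. By Hoeffding's inequality and a union bound, with probability at least $1-1/(2n)$ every region satisfies $|N-N'|\le\sqrt{C(N+N')\,d\ln n}$. This implies

$$N\le2N'+Cd\ln n\qquad\text{and}\qquad N'\le2N+Cd\ln n.\tag{A.1}$$

Suppose the original points violate the lemma for some region $P$, with a sufficiently large constant. The count $N'(P)$ has mean $\nu(P)$ and variance at most $\nu(P)$. By Chebyshev's inequality, $|N'(P)-\nu(P)|\le\nu(P)/2+1$ with conditional probability at least $1/2$, and in that event (A.1) fails. The lemma therefore fails with probability at most $1/n$. □
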